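# Routing in Memory Classifiers: Tight Sensitivity of Greedy Memories to Training Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

A memory classifier sends each input to the most similar of a few stored training points, and then applies a local classifier. We ask how much this routing changes when the training distribution shifts. We consider memories produced by the random greedy initialization, for an arbitrary symmetric similarity score on a finite input space, with $q$ memories in expectation. If every probability changes by a factor within $1\pm\varepsilon$, the worst-case change in routing is $\Theta(\min\{1,\varepsilon\sqrt q\})$. Under an arbitrarily small shift in total variation, it can be a constant. Routing to the *oldest* sufficiently similar memory reduces the worst case to $\Theta(\min\{1,\varepsilon\log q\})$ for both kinds of shift. The upper bounds hold at every sample size. The method also shows that inserting a vertex of degree $d$ in a graph changes the random greedy pivot of at most $\ln(1+d)$ other vertices in expectation. This is optimal up to an additive 1, and improves the known $O(\log n)$ bound for $n$-vertex graphs.

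## 1 Introduction

Memory classifiers were proposed by Dutta et al. (2022) as a way to use expert knowledge against distribution shift. An expert supplies a similarity score, a randomized procedure covers the training data with *memories*, and each memory receives its own classifier. Their experiments corrupt the test inputs and keep the memories fixed. However, the memories are themselves learned. They change whenever the data are collected again, reweighted or contaminated.

As a motivating example, take three inputs $x,y,z$ with $\mathrm{sim}(x,y)=0.7$, $\mathrm{sim}(y,z)=0.9$ and $\mathrm{sim}(x,z)=0$, and set the similarity threshold to $1/2$. If the data are uniform on $\{x,y\}$, there is a single memory. Now contaminate the data with an arbitrarily small mass at $z$. If $x$ is selected first, then $z$ is left uncovered, so a large enough sample makes it a memory too. It then takes over all copies of $y$, which form half of the test data.

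This failure disappears if $y$ stays with the first memory that covered it. A second difficulty remains. One changed memory alters which points are eligible later, these alter further points, and the disturbance may spread through the whole dataset. This leads to our question:

*How much can memory selection amplify a shift in the training data, and how does this depend on the routing rule?*

**Contributions:** For the greedy memories: 1. We bound the sensitivity of first-match routing by $O(\varepsilon\log q)$, with no dependence on the sample size or the geometry. 2. We show that the logarithm is necessary, and that the original best-match rule has worst-case amplification of order $\sqrt q$ even under reweighting. 3. We determine the worst-case effect of one inserted point on first-match routing up to an additive 1.

## 2 Overview

Let $\mathcal X$ be a finite set, such as a set of digital images or of their expert features. Let $\mathrm{sim}:\mathcal X^2\to[0,1]$ be symmetric with $\mathrm{sim}(x,x)=1$, and fix a threshold $b\in(0,1)$. Two points *match* if their similarity exceeds $b$. We write $N(x)$ for the set of points matching $x$, which includes $x$. A point is *covered* once it matches a memory.

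**Step 1: Memory Generation.** Draw $n\in\{1,2,\dots,\infty\}$ independent points from a distribution $P$. A draw becomes a memory if it is uncovered when it arrives.

For finite $n$, this has the same law as Algorithm 2 of Dutta et al. applied to an iid sample. For $n=\infty$ and $P$ the empirical distribution of a fixed dataset, it is their algorithm on that dataset. We do not analyze the swap search that they run afterwards.

**Step 2: Routing.** An input that matches no memory is sent to the out-of-boundary symbol $\perp$. Otherwise:

- The *best-match* router, used by Dutta et al., selects the most similar memory. We break ties by age.
- The *first-match* router selects the oldest matching memory.

The two routers use the same memories and reject the same inputs.

### 2.1 Routing Sensitivity: Formal Analysis

Write $r_P$ for the random router trained on $P$. We measure its sensitivity by

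$$\Delta(P,Q)=\sum_{x}P(x)\,\mathrm{TV}\big(r_P(x),r_Q(x)\big),$$

where TV is the total variation distance between laws. Suppose that we fix binary labels and attach a local classifier to every possible route. The largest change in expected test error on $P$, over all such choices, is exactly $\Delta$. For every coupling of the two training runs, $\Delta\le\Pr[r_P(X)\ne r_Q(X)]$, where $X\sim P$ is an independent test point.

We call $Q$ an *$\varepsilon$-shift* of $P$ if $\mathrm{TV}(P,Q)\le\varepsilon$. We call it an *$\varepsilon$-reweighting* if $|Q(x)-P(x)|\le\varepsilon P(x)$ for all $x$. Every $\varepsilon$-reweighting is an $\varepsilon$-shift.

**Theorem 1 (Upper bounds).** *Fix any $n$, and let $q$ be the expected number of memories under $P$.*

*(a) If $Q$ is an $\varepsilon$-shift of $P$, the runs can be coupled so that the first-match routers satisfy*

$$\Pr[r_P(X)\neq r_Q(X)]\le \varepsilon\,\big(9+4\ln(1+q)\big).$$

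*Under this coupling, $X$ is out of boundary in exactly one run with probability at most $3\varepsilon$.*

*(b) If $Q$ is an $\varepsilon$-reweighting with $\varepsilon\le1/2$, then $\Delta_{\rm best}(P,Q)\le\varepsilon\sqrt{2q}$.*

**Theorem 2 (Lower bounds).** *There is an absolute constant $c_0>0$ such that, for all $q\ge2$ and $0<\varepsilon\le1/2$, there are instances that never produce more than $q$ memories and have the following properties.*

*(a) For any given $n\ge q^{10}$: $Q$ is an $\varepsilon$-reweighting and $\Delta_{\rm first}\ge c_0\min\{1,\varepsilon\ln q\}$.*

*(b) For any given $n\ge q^{10}$: $Q$ is an $\varepsilon$-reweighting and $\Delta_{\rm best}\ge c_0\min\{1,\varepsilon\sqrt q\}$.*

*(c) For any $n$: $Q$ is an $\varepsilon$-shift and $\Delta_{\rm best}\ge(1-e^{-\varepsilon n})/4$.*

The worst cases over all similarities, distributions and sample sizes are therefore as follows.

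| Router | $\varepsilon$-reweighting | $\varepsilon$-shift |
|---|---|---|
| Best match | $\Theta(\min\{1,\varepsilon\sqrt q\})$ | $\Theta(1)$ |
| First match | $\Theta(\min\{1,\varepsilon\log q\})$ | $\Theta(\min\{1,\varepsilon\log q\})$ |

Theorem 1(a) also allows the local classifiers to be refitted. Let $P,Q$ be laws of labeled points with $\mathrm{TV}(P,Q)\le\varepsilon$. Let $\mathrm{err}(P)$ be the expected error on $P$ when each first-match cell of $r_P$ uses its optimal classifier from an arbitrary class $\mathcal H$, with rejections counted as errors. For any fixed assignment of classifiers to possible memories, the two errors differ by at most $\varepsilon+P\{x:r_P(x)\ne r_Q(x)\}$. Taking infima and then expectations gives

$$|\mathrm{err}(P)-\mathrm{err}(Q)|\le\varepsilon\big(10+4\ln(1+q)\big).$$

For a single inserted point we obtain the sharp leading constant.

**Theorem 3 (One point).** *Insert into a fixed dataset a point that matches $d\ge1$ of its points. Generate memories before and after the insertion, using the same uniformly random order. The expected number of original points whose first match changes is at most*

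$$\tfrac12+\tfrac13+\dots+\tfrac1{d+1}\le\ln(1+d).$$

*For every $d$, there is a dataset where this expectation exceeds $\ln(1+d)-1$. There are also arbitrarily large datasets, of size $n$, where it is $\Omega(\log n)$.*

The proofs are in the Appendix. The next two sections describe the objects they use.

## 3 Tracking a Shift

**Coupling the runs:** Let $\varepsilon=\mathrm{TV}(P,Q)$, $\mu=\min(P,Q)$ and $\nu=|P-Q|$. At each step, with probability $\mu(v)$, both runs receive the *shared* draw $v$. With the remaining probability $\varepsilon$ the step is *split*, and the runs receive points from $(P-\mu)/\varepsilon$ and $(Q-\mu)/\varepsilon$. A point $u$ occurs as a split draw with probability $\nu(u)$, and $\nu(\mathcal X)=2\varepsilon$.

**Undecided points:** We use a weighted version of the bookkeeping of Blelloch et al. (2026). Maintain sets $C\subseteq U$, both initially $\mathcal X$, by the following rules. The two draws of a split step are processed in turn.

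1. A shared draw $v\in C$ is *safe*. Delete $N(v)$ from both $C$ and $U$.
2. For any other draw $u\in U$, delete $N(u)$ from $C$ only. The deleted points become *undecided*.
3. A draw outside $U$ has no effect.

By induction, the uncovered set of each run lies between $C$ and $U$. Thus a safe draw is a memory in both runs, and a point that never becomes undecided has the same first-match route in both.

**Families:** The points made undecided by a split draw found a new *family*. The points made undecided by a shared draw $u\in U\setminus C$ join the family of $u$. For a given family, let $F$ be the set of its members still in $U$.

The mass $\mu(F)$ is a martingale. This alone does not control routing, because the membership of $F$ can turn over many times. We bound the turnover with the potential

$$\sum_{u\in F}\mu(u)\ln\big(1+T\,d(u)\big),\qquad d(u)=\mu(N(u)\cap C),$$

where $T$ is a time horizon. If $u$ has neighbors of large degree, drawing $u$ adds much to the potential. But these same neighbors are being covered quickly, which lowers $d(u)$. By concavity, the second effect pays for the first.

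## 4 Worst-Case Instances

All of our instances can be realized with Euclidean data. If $S$ is the similarity matrix, then $(1-\delta)I+\delta S$ is a Gram matrix of unit vectors for small $\delta>0$. A Gaussian kernel on these vectors, with a suitable threshold, gives the same matches and routes.

### 4.1 Case Study: A Hidden Majority Vote

Let $k$ be odd, let indices range over $\{1,\dots,k\}$, and let $|s|\le1/2$. Define $P_s$ by normalizing the weights below. The matching relation is the symmetric closure of the last column.

| Points | Weight of each | Matches |
|---|---|---|
| $x,\ y$ | $1$ | each other |
| $a_i^+,\ a_i^-$ | $(1\pm s)/(2k)$ | each other |
| $e_{ij}$, $i\ne j$ | $k^{-5}$ | $a_i^-$, $a_j^+$, every $e$ sharing an index |
| $z_i$ | $k^{-9}$ | $a_i^-$, every $e$ containing $i$, every $z_j$, and $y$ |

Distinct matching points have similarity $0.7$, except that $\mathrm{sim}(y,z_i)=0.9$. Non-matching points have similarity $0$, and $b=1/2$.

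The pairs $a_i^\pm$ cast $k$ votes, and the points $e_{ij}$ cancel opposite votes. With high probability, a point $z_i$ can become a memory only if the positive votes win. Best-match routing lets this rare memory capture the heavy point $y$.

### 4.2 Case Study: An Accumulating Surplus

Take $L$ layers, each with $K=4^L$ positive and $K$ negative points. Points of opposite signs in distinct layers $i,j$ match independently with probability $p_{\max(i,j)}$, where $p_j=2^{-L-j}$. No other distinct points match. Under $P_s$, positive and negative points have weights $1+s$ and $1-s$, before normalization.

The layers are covered roughly in order, and positive and negative mass disappear at equal rates. A small bias therefore accumulates into a large surplus of old positive points. Once $sL$ is a large constant, this surplus determines where most points are routed.

## 5 Related Work

Step 1 is the random greedy maximal independent set algorithm. With first-match routing, it is leader clustering (Hartigan, 1975) in random order, also known as Pivot (Ailon et al., 2008). Censor-Hillel et al. (2016) proved that one graph update changes at most one member of the independent set in expectation. This does not control routing, since one memory can serve many points.

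The closest result is Theorem 3 of Behnezhad et al. (2019): a vertex update changes the pivots of $O(\log n)$ vertices in expectation. Applied point by point to a shift, it gives a bound that grows with the sample size even when there are few memories. Our Theorem 1(a) replaces the sample size by the expected number of memories. Our Theorem 3 replaces it by the degree of the updated vertex and gives the sharp constant. It also shows that their bound is tight as a function of $n$.

The undecided set, and the balance between its gains and losses, are due to Blelloch et al. (2026), who also bound additions to this set under edge updates. The $3\varepsilon$ bound in Theorem 1(a) is an adaptation of that balance. Dalirrooyfard et al. (2026) use a related supermartingale for query paths. The observation that high-degree neighbors make a degree fall quickly appears in Fischer and Noever (2018). To our knowledge, the logarithmic potential and the layered lower bound are new.

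Theorem 1(b) is a standard relative entropy argument. Its matching instance combines the classical sensitivity of majority with the idea that greedy independent sets can simulate circuits (Cook, 1985). The recursion on trees in Appendix A.5 is also standard; see Krivelevich et al. (2019). Varma and Yoshida (2023) study the sensitivity of graph algorithms in general.

## 6 Discussion

In the experiments of Dutta et al., matching is an equivalence relation, so the two routers coincide. They separate when the neighborhoods of memories overlap. In that setting, first-match routing lowers the worst-case amplification of a reweighting from $\sqrt q$ to $\log q$, with the same memories and the same rejected inputs.

These are worst-case statements about stability under training shift. They do not imply that first-match routing is more accurate, and the constants in the lower bounds are not optimized. We leave open whether another router on the same memories can beat $\log q$, and how the swap search affects sensitivity.

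## A Appendix

### A.1 The potential of a family

**Definitions and notation.** We use the process of Section 3. A subscript $t$ denotes the state after $t$ steps, and $\mathbb E_t$ is expectation given those steps. For a fixed family and a function $f$, put

$$G=\sum_{u\in F}\mu(u)d(u),\qquad \Psi=\sum_{u\in F}\mu(u)f(d(u)).$$

**Lemma 4.** *After a family is founded, the expected mass joining it in step $t+1$ is $G_t$, and $\mu(F_t)$ is a martingale. Suppose that $f$ is nondecreasing, $f(0)=0$, and $f(y)\le f(x)+\lambda(x)(y-x)$ for all possible degrees $x,y$. Then*

$$\mathbb E_t[\Psi_t-\Psi_{t+1}]\ \ge\sum_{u\in F_t}\mu(u)\Big[\lambda(d_t(u))\,d_t(u)^2+\mu(u)f(d_t(u))\Big].$$

*Proof.* A shared draw of $u\in F$ has probability $\mu(u)$ and adds mass $d(u)$. A safe draw in $N(u)$ has probability $d(u)$ and removes $u$. Hence the expected gain and the expected loss both equal $G$.

Fix $u\in F$ and write $d=d(u)$. For $v\in N(u)\cap C$, let $d_v=\mu\big((N(v)\cap C)\setminus N(u)\big)$. The term of $u$ in $\Psi$ never increases. We record the expected changes attributable to $u$, divided by $\mu(u)$, on three disjoint events.

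- A safe draw in $N(u)$ removes $u$. This contributes $-d f(d)$.
- A shared draw of $u$ sets its degree to zero, and adds each $v\in N(u)\cap C$ with degree $d_v$. This contributes $-\mu(u)f(d)+\sum_v\mu(v)f(d_v)$.
- A safe draw $z\in C\setminus N(u)$ lowers $d$ by $\delta_z=\mu(N(z)\cap N(u)\cap C)$. By symmetry of matching, $\sum_z\mu(z)\delta_z=\sum_v\mu(v)d_v$. This contributes at most $-\lambda(d)\sum_v\mu(v)d_v$.

Since $\sum_v\mu(v)=d$, the total is at most

$$\sum_v\mu(v)\big[f(d_v)-f(d)-\lambda(d)d_v\big]-\mu(u)f(d)\le-\lambda(d)d^2-\mu(u)f(d).$$

Multiplying by $\mu(u)$ and summing proves the lemma. ∎

### A.2 Proof of Theorem 1

**Remaining safe draws.** Let

$$R_s=\sum_{s\le t<n}\mathbb E_s\,\mu(C_t)$$

be the expected number of safe draws after step $s$. This is a nonnegative supermartingale, and $R_0\le q$. The maximal inequality gives $\Pr[\sup_s(1+R_s)\ge(1+q)e^y]\le e^{-y}$. Integrating over $y\ge0$,

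$$\mathbb E\sup_s\ln(1+R_s)\le1+\ln(1+q).\tag{1}$$

We also claim that $R_{s+1}\le R_s$ whenever step $s+1$ is split. Consider two states with $C\subseteq C'\subseteq U'\subseteq U$, fed the same draws. Apply the three rules to $(C,U)$:

- Under rule 1, all four sets lose the same neighborhood.
- Under rule 2, $C$ loses $N(u)$, $U$ is unchanged, and the primed sets lose at most $N(u)$.
- Under rule 3, nothing changes.

So the inclusions persist, and every safe draw for $(C,U)$ is safe for $(C',U')$. A split step only shrinks $C$ and shortens the remaining time. This proves the claim.

**One family.** Suppose that a split draw $u\in U_s$ founds a family in step $s+1$. Put $a=d_s(u)$ and $c=\mu(C_s)$. The founding mass is at most $a$. If $a=0$, the family has mass zero forever, so assume $a>0$. Since $a\le c\le R_s$, the integer $T=\lfloor R_s/a\rfloor$ is at least 1.

Apply Lemma 4 with $f(x)=\ln(1+Tx)$ and $\lambda=f'$. As $\lambda(x)x^2\ge x-1/T$, we get

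$$G_t\le\mathbb E_t[\Psi_t-\Psi_{t+1}]+\mu(F_t)/T.$$

Sum this over the next $T$ steps, stopping at $n$ if necessary. The expected mass joining in these steps is at most $a\ln(1+Tc)+a$.

Points that join later lie in $C_{s+1+T}$, and can exist only if $s+1+T<n$. In that case, since $C_t$ decreases,

$$(T+1)\,\mathbb E_{s+1}\mu(C_{s+1+T})\le R_{s+1}\le R_s<(T+1)a.$$

So these points contribute at most $a$. The expected mass of all points that ever belong to the family is therefore at most

$$\begin{aligned}a\big[3+\ln(1+cR_s/a)\big]&\le a\big[3+\ln(1+R_s)+\ln(c/a)\big]\\&\le a\big[2+\ln q+\ln(1+R_s)\big]+c/q.\end{aligned}\tag{2}$$

The last step uses $\ln x\le x-1$ at $x=c/(aq)$.

**All families.** Put $a_s(u)=\mathbf 1\{u\in U_s\}\,d_s(u)$. This is exactly the conditional probability that $u$ leaves $U$ in step $s+1$. Since $u$ leaves at most once,

$$\sum_{s<n}\mathbb E\,a_s(u)\le1,\qquad \sum_{s<n}\mathbb E\big[a_s(u)\ln(1+R_s)\big]\le\mathbb E\sup_s\ln(1+R_s).$$

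Also $\sum_{s<n}\mathbb E\mu(C_s)\le q$, and $q\ge1$. Multiply (2) by the probability $\nu(u)$ of the split draw, and sum over $s$ and $u$. By (1), the expected $\mu$-mass that ever becomes undecided is at most

$$2\varepsilon\big[(2+\ln q)+(1+\ln(1+q))+1\big]\le\varepsilon\big(8+4\ln(1+q)\big).$$

Every set $S$ satisfies $P(S)\le\mu(S)+\varepsilon$, which proves the routing bound.

A point rejected by exactly one run lies in $U_n\setminus C_n$. Family masses are bounded martingales, so $\mathbb E\mu(U_n\setminus C_n)$ equals the expected total founding mass. This is at most $\sum_u\nu(u)\sum_s\mathbb E a_s(u)\le2\varepsilon$. Passing from $\mu$ to $P$ gives $3\varepsilon$, and proves (a).

**Reweighting.** Given the uncovered set $A$, the outcome of a step is either a new memory $x\in A$ or nothing. Call its laws in the two runs $P_A$ and $Q_A$. We have $Q_A\ge P_A/2$, and $|P(A^c)-Q(A^c)|\le\varepsilon\min\{P(A),P(A^c)\}$. Hence

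$$\mathrm{KL}(P_A\|Q_A)\le\sum\frac{(P_A-Q_A)^2}{Q_A}\le4\varepsilon^2P(A).$$

In the $P$-run, $\sum_{t<n}\mathbb E P(A_t)=q$. By the chain rule, the ordered memory lists have relative entropy at most $4\varepsilon^2q$. Pinsker's inequality bounds their total variation distance by $\varepsilon\sqrt{2q}$. The case $n=\infty$ follows by taking a limit, since the lists are eventually constant. The router is a function of the list, which proves (b). ∎

### A.3 Proof of Theorem 2(b) and (c)

**Part (c).** In the example of Section 1, let $P$ be uniform on $\{x,y\}$ and $Q=(1-\varepsilon)P+\varepsilon\delta_z$. Under $Q$, the point $y$ is routed to $z$ if the first draw is not $y$ and $z$ is drawn at some time. This has probability at least $(1-(1-\varepsilon)^n)/2$. Under $P$ it never happens, and $P(y)=1/2$.

**Reductions for (a) and (b).** Take two matching points, and change their probabilities from $1/2$ to $(1\pm\varepsilon)/2$. This gives $\Delta=\varepsilon/2$ for both routers. By decreasing $c_0$, we may therefore assume that $q$ is large.

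Both constructions of Section 4 have the form $P_s(x)=P_0(x)(1+s\sigma(x))$ with $|\sigma|\le1$. Suppose that, for some $\theta\le1/2$,

$$\sum_xP_0(x)\,\mathrm{TV}\big(r_{P_\theta}(x),r_{P_{-\theta}}(x)\big)\ge\gamma.\tag{3}$$

Divide $[-\theta,\theta]$ into $J=\lceil4\theta/\varepsilon\rceil$ equal intervals. Since $P_s\ge P_0/2$, the distributions at consecutive endpoints are $\varepsilon$-reweightings of each other. By the triangle inequality, one such pair has

$$\Delta\ge\frac{\gamma}{2J}\ge\frac{\gamma}{10}\min\{1,\varepsilon/\theta\}.\tag{4}$$

With the parameters chosen below, there are $O(q^2)$ points, each of mass $\Omega(q^{-9})$. For $n\ge q^{10}$, all of them appear with probability $1-o(1)$, and the memories are then final. It therefore suffices to prove (3) for $n=\infty$, with an absolute constant $\gamma>0$.

**Part (b).** Use Section 4.1, with $k$ the largest odd integer at most $q/2$, and $\theta=2/\sqrt k$. Distinct memories never match, so there are at most $1+k+k/2+1\le q$ of them.

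Order the points by first appearance. A point of weight $w$ precedes one of weight $w'$ with probability at most $w/w'$. By a union bound, with probability $1-O(1/k)$, the points $x,y,a_i^\pm$ all precede every $e_{ij}$, and every $e_{ij}$ precedes every $z_i$.

Let $\xi_i$ be the sign of the earlier of $a_i^+,a_i^-$. These signs are independent with mean $s$, and are independent of the order of $x$ and $y$. On the event above, the run proceeds as follows.

1. The earlier point of each pair $a_i^\pm$, and the earlier of $x,y$, become memories.
2. The uncovered $e_{ij}$ are those with $\xi_i=+1$ and $\xi_j=-1$. The memories among them form a maximal matching in the complete bipartite graph between positive and negative indices.
3. The point $z_i$ remains uncovered exactly when $\xi_i=+1$, the index $i$ is unmatched, and $y$ is not a memory.

Thus $y$ is routed to some $z_i$ with probability $\frac12\Pr[\sum_i\xi_i>0]+o(1)$. By Hoeffding's inequality, $\Pr[\sum_i\xi_i>0]$ is at least $1-e^{-2}$ at $s=\theta$, and at most $e^{-2}$ at $s=-\theta$. Since $P_0(y)=1/3-o(1)$, inequality (3) holds with $\gamma=0.1$. Now (4) proves (b). ∎

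### A.4 Proof of Theorem 2(a)

Use Section 4.2, with $L$ the largest multiple of 20 such that $2L4^L\le q$. There are at most $q$ points, and $L=\Theta(\log q)$. Set $\theta=4000/L$. Until the last paragraph, probabilities include the random choice of matches.

**Claim.** *Under $P_\theta$, a negative point $y$ in a layer $j>L/20$ is routed to a lower layer with probability at least $0.9$.*

*Proof.* Give the points independent Poisson clocks with rates $w(x)=1\pm\theta$, and make an uncovered point a memory when its clock rings. Reveal the matches between a memory and the uncovered points only when that memory is created. Pairs of uncovered points then remain unexposed.

Let $S_t^+$ and $S_t^-$ be the uncovered positive and negative weights in layers below $j$. Put

$$Z_t=S_t^+-S_t^-,\qquad\Lambda_t=p_j\int_0^tS_u^+\,du.$$

Initially $Z_0=2\theta(j-1)K\ge400K$.

Consider uncovered points $x,z$ of opposite signs below layer $j$, with matching probability $p$. Their effects on each other contribute $+w(x)w(z)p$ and $-w(x)w(z)p$ to the drift of $Z$, and these cancel. There are two other negative contributions:

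- Positive points that become memories remove their own weight, at a total rate of at most $2S^+\le2Kp_jS^+$. Here we used $Kp_j\ge1$.
- Negative memories in layers $i\ge j$ remove positive weight at rate at most $S^+\sum_{i\ge j}Kp_i\le2Kp_jS^+$.

Writing $W$ for the martingale part of $Z$, with $W_0=0$, we obtain

$$S_t^+\ge Z_t\ge400K-4K\Lambda_t+W_t.\tag{5}$$

Let $\kappa$ be the number of points newly covered by a memory. Given the past and the memory, $\kappa-1$ is a sum of independent Bernoulli variables with total mean at most $LKp_1$. So, conditionally, $\mathbb E\kappa^2\le(2+LKp_1)\mathbb E\kappa$. The corresponding jump of $Z$ has size at most $2\kappa$, and the values of $\kappa$ sum to $2LK$. Therefore

$$\sup_t\mathbb EW_t^2\le8LK(2+LKp_1)=o(K^2).$$

By Doob's inequality, $\inf_tW_t\ge-K$ with probability $1-o(1)$, uniformly in $j$.

Put $t_*=1/(100Kp_j)$. On this event we have $\Lambda_{t_*}\ge3$. Otherwise (5) would give $S_t^+\ge387K$ throughout $[0,t_*]$, and hence $\Lambda_{t_*}\ge3.87$, a contradiction.

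While $y$ is uncovered, it is covered from a lower layer at rate $p_jS_t^+$. Hence $e^{\Lambda_t}\mathbf 1\{y\text{ is uncovered at }t\}$ is a supermartingale. It follows that $y$ is still uncovered at $t_*$ with probability at most $e^{-3}+o(1)$.

All other ways of covering $y$ have total rate at most $1+\sum_{i>j}2Kp_i\le3Kp_j$. The probability that one of them occurs by time $t_*$ is at most $0.03$. Since $e^{-3}+0.03<0.08$, the claim follows. ∎

**Comparing the two signs.** Fix the matches. For matching points $x,m$, first-match routing satisfies

$$P_\theta(x)\Pr[r_{P_\theta}(x)=m]=P_\theta(x)P_\theta(m)\sum_{t\ge0}\Pr[x,m\text{ are both uncovered after }t\text{ draws}].$$

The right side is symmetric in $x$ and $m$. So the pair $(X,r_{P_\theta}(X))$ is exchangeable when $X\sim P_\theta$.

Let $E$ be the set of ordered pairs of opposite signs whose positive member lies in a strictly lower layer. By exchangeability and the claim, the pair belongs to $E$ with probability at least

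$$2\cdot\frac{1-\theta}{2}\cdot0.95\cdot0.9.$$

Drawing $X$ from $P_0$ instead changes this by at most $\theta/2$. For large $L$, the probability is thus at least $0.8$.

Exchanging the signs preserves $P_0$ and the law of the matches. It maps $P_\theta$ to $P_{-\theta}$, and $E$ to a disjoint set. So the corresponding probability for $r_{P_{-\theta}}$ is at most $0.2$. Some fixed choice of matches attains the average gap, and satisfies (3) with $\gamma=0.6$. Now (4) proves (a). ∎

### A.5 Proof of Theorem 3

**Upper bound.** Let $V$ index the enlarged dataset, and let $v$ be the inserted point. Generate the order by independent uniform draws from $V$, with the smaller run ignoring $v$. Apply the rules of Section 3 with uniform $\mu$ and no split steps, starting from $U=V$, $C=V\setminus\{v\}$ and $F=\{v\}$. Both uncovered sets again lie between $C$ and $U$. So every rerouted point joins this family.

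In Lemma 4, take

$$f(k/|V|)=\sum_{i=2}^{k+1}\frac1i,\qquad\lambda(k/|V|)=\frac{|V|}{k+1}.$$

The hypothesis holds because the increments of $f$ decrease. Moreover,

$$\frac{k^2}{k+1}+f(k/|V|)\ge\frac{k^2}{k+1}+\frac{k}{k+1}=k.$$

Hence $G_t\le\mathbb E_t[\Psi_t-\Psi_{t+1}]$. The expected number of points that ever join is at most $|V|\Psi_0=\sum_{i=2}^{d+1}1/i$.

**Sharpness in $d$.** Take the infinite rooted tree in which every vertex has $d$ children, with the root as the inserted point. Give the vertices independent uniform ranks in $[0,1]$. Almost surely, only finitely many paths of decreasing rank start at any vertex, so the greedy runs are well defined.

Call a vertex *active* if it is a memory in the run on its own subtree. A child that precedes its parent is a memory exactly when it is active. Let $\phi(t)$ be the probability that a vertex is not both active and of rank below $t$. Then $\phi(t)=1-\int_0^t\phi^d$, and so $\phi(t)^{d-1}=1/(1+(d-1)t)$.

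Fix a path $u_0,\dots,u_k$ from the root, with $k\ge1$, and consider the following event:

- the ranks satisfy $t_0<\dots<t_k$;
- for $i<k$, no child of $u_i$ off the path is active with rank below $t_i$;
- no child of $u_k$ is active with rank below $t_{k-1}$.

On this event, the memories alternate along $u_0,\dots,u_{k-1}$, with opposite parities in the two runs. So $u_{k-1}$ is the first match of $u_k$ in exactly one run. The event has probability

$$\int_{t_0<\dots<t_{k-1}}(1-t_{k-1})\,\phi(t_{k-1})^d\prod_{i<k}\phi(t_i)^{d-1}\,dt_i .$$

Put $h=d\phi^{d-1}$, so that $\exp\int_0^th=\phi(t)^{-d}$. Summing over the $d^k$ paths and over $k$ gives

$$\int_0^1h(t)(1-t)\,dt\ge\int_0^1\frac{d(1-t)}{1+dt}\,dt=\Big(1+\frac1d\Big)\ln(1+d)-1.$$

Almost surely, each such rerouting also occurs in every sufficiently deep truncation of the tree. By Fatou's lemma, some finite truncation has expectation greater than $\ln(1+d)-1$.

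**Sharpness in $n$.** Take the instance fixed in Appendix A.4. Represent $P_\theta$ and $P_{-\theta}$ by datasets with $L\pm4000$ copies of each point. One can be turned into the other by $16000LK$ insertions and deletions, with $2LK(L-4000)$ copies present throughout. By (3), at least a $0.6$ fraction of these copies change their first match in expectation. Some single update therefore reroutes $\Omega(L)$ points in expectation, and a deletion is an insertion read backwards. Every intermediate dataset has size $e^{\Theta(L)}$, which completes the proof. ∎
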